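\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\tow}{\operatorname{tow}}

\begin{document}

\title[Log-star error rates in GLARMA models]{Log-star error rates for conditional maximum likelihood in GLARMA models with negative feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the error of the conditional maximum likelihood estimator vanishes in the stationary first-order Poisson GLARMA model with working residuals. As in the consistency theorem of L\'evy-Leduc, Ouadah and Sansonnet, the intercept is known and the unobserved initial residual is replaced by zero. The moving average coefficient is assumed to be interior to a compact parameter set. If this coefficient is negative and the intercept is at least $1/3$, the probability of a small fixed error and the mean squared error are both $\exp(-\Theta(\log^* n))$. They therefore vanish more slowly than the inverse of any fixed iterate of the logarithm. We identify the constant in the exponent on an explicit set of parameters. If the coefficient is positive, the error probability is $n^{-1+o(1)}$ when the parameter set excludes zero, and $n^{-o(1)}$, with an explicit exponent, when it includes zero. We also prove log-star lower bounds for the selection of an irrelevant dummy covariate by penalized likelihood, and for models of any finite order with a negative coefficient and a large enough baseline mean. In the first-order model, estimating the starting value makes the error probability exponentially small.
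\end{abstract}

\maketitle

\section{Introduction}

Series of counts are collected in epidemiology, finance and genomics, see \cite{handbook}. They are often described by observation-driven models in the sense of \cite{cox}, whose conditional mean is computed recursively from the earlier counts. The recursion needs a starting value. Since this value is not observed, it is usually replaced by a constant.

The asymptotic theory treats this replacement as harmless. Under contraction conditions the starting value is forgotten and the estimator is consistent, see \cite{straumann}, \cite{douc} and \cite{sim}. In classical settings, consistency also comes with strong quantitative bounds. For independent observations from a regular model, the probability of a fixed error is exponentially small, see \cite{ibragimov} and \cite{pfaff}. For ARMA models, \cite{chan} bound the moments of the normalized least squares estimator.

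We consider the Poisson GLARMA model with working residuals of \cite{dds03,dds05}. Given the past $\F_{t-1}$, the count $Y_t$ has a Poisson distribution with mean $\mu_t^\star=\exp(W_t^\star)$, where
\begin{equation}\label{eq:model}
W_t^\star=\beta_0^\star+\sum_{i=1}^p\beta_i^\star x_{t,i}+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,
\qquad E_t^\star=Y_t/\mu_t^\star-1.
\end{equation}
For $p=0$ and $q=1$, these authors prove that $(W_t^\star)$ is uniformly ergodic and give the ingredients of a central limit theorem in a special case. \cite{los} use \eqref{eq:model} for variable selection. Their Theorem~1, which reappears as Theorem~2.1 of \cite{gom1}, concerns the case where $p=0$, $q=1$ and the process is stationary. It states that the likelihood computed from a null initial residual gives a consistent estimator of $\gamma_1^\star$ on any compact set $\Gamma$ that excludes $0$. Both signs are allowed, and negative values matter in applications: nine of the ten estimates reported by \cite{gom1} for RNA-Seq series lie in $[-1,0.1]$. To our knowledge, no rate is known for the error probability or the risk of this estimator.

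Our aim is to find how far this consistency theorem can be strengthened. Let $\log^* n$ be the number of times the logarithm must be applied to $n$ to reach a value at most $1$. When $\gamma_1^\star$ is interior to $\Gamma$, we obtain matching upper and lower bounds on the probability of a small fixed error:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Assumption & Error probability\\
\hline
$\gamma_1^\star<0$ and $\beta_0^\star\geq1/3$ & $\exp(-\Theta(\log^* n))$\\
$\gamma_1^\star>0$ and $0\notin\Gamma$ & $n^{-1+o(1)}$\\
$\gamma_1^\star>0$ and $0\in\Gamma$ & $\exp(-\Theta(\log\log n\cdot\log\log\log n))$\\
\hline
\end{tabular}
\end{center}
In the first case, bringing the error probability below a small $\alpha$ requires a sample size that is a tower of exponentials of height of order $\log(1/\alpha)$. The cause is that, until the first null count, a wrongly started recursion can be exponentiated at every step while the true process stays bounded.

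These bounds do not contradict a central limit theorem, which ignores events of vanishing probability. They do lead to inconsistency when even slowly growing numbers of stationary series are pooled, an extreme form of the initial conditions problem of \cite{heckman}.

Section~\ref{sec:inf} defines the estimator, states the rates, and turns to variable selection and to a remedy. Section~\ref{sec:num} shows the mechanism on a short series. Section~\ref{sec:proofs} contains the proofs.

\section{Statistical inference}\label{sec:inf}

\subsection{Estimation procedure}

For $\bd=(\bb,\bg)$, the conditional log-likelihood is
\begin{equation}\label{eq:L}
L(\bd)=\sum_{t=1}^n\big(Y_tW_t(\bd)-e^{W_t(\bd)}\big),\qquad
W_t(\bd)=\beta_0+\sum_{i=1}^p\beta_ix_{t,i}+\sum_{j=1}^q\gamma_jE_{t-j}(\bd),
\end{equation}
where $E_t(\bd)=Y_te^{-W_t(\bd)}-1$ for $t\geq1$ and $E_t(\bd)=0$ for $t\leq0$.

Unless otherwise stated, $p=0$, $q=1$, $b=\beta_0^\star$ and $\gs=\gamma_1^\star\neq0$. The process is stationary, as in Theorem~1 of \cite{los}, so the true residual $E_0^\star$ is random. We index the process by $\mathbb{Z}$, put $\F_t=\sigma(Y_s,W^\star_{s+1};\,s\leq t)$, and observe $Y_1,\dots,Y_n$. A scalar argument $\gamma$ stands for $\bd=(b,\gamma)$.

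Let $\Gamma\subset\RR$ be compact with $\gs$ in its interior, and let $\widehat\gamma$ be a measurable maximizer of $L(\gamma)$ over $\Gamma$. We study
\[
P_n(\eps)=\PP(|\widehat\gamma-\gs|\geq\eps)\qquad\text{and}\qquad \mathcal{R}_n=\EE(\widehat\gamma-\gs)^2.
\]
We shall use the notation
\[
m=e^{b-\gs},\qquad a=|\gs|/m,\qquad \tau=\min\{t\geq1:Y_t=0\}.
\]
Let $\tow(0)=1$ and $\tow(k+1)=e^{\tow(k)}$, so that $\log^*x=\min\{k:\tow(k)\geq x\}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Rates of consistency}

When $\gs<0$, the decay rate of runs of positive counts is
\[
\rho=\lim_{k\to\infty}\ \sup_{w\leq b-\gs}\PP(\tau>k\mid W_1^\star=w)^{1/k}.
\]
Lemma~\ref{lem:run} shows that this limit exists and lies in $(0,1)$ when $b\geq1/3$.

\begin{theo}\label{th:neg}
Assume that $\gs<0$ and $b\geq1/3$. There exist $\eps_0,c,C>0$ such that the following statements hold for each $\eps\in(0,\eps_0]$ and all large $n$.
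\begin{enumerate}
\item[(a)] Both $P_n(\eps)$ and $\mathcal{R}_n$ lie between $e^{-C\log^*n}$ and $e^{-c\log^*n}$.
\item[(b)] If moreover
\begin{equation}\label{eq:cond}
|\gs|+e^{|\gs|-b}<1,
\end{equation}
both are equal to $\rho^{(1+o(1))\log^*n}$, and $\rho=\lim_k\PP(\tau>k)^{1/k}$.
\item[(c)] If $-1<\gs<0$, then with probability at least $e^{-C\log^*n}$ the equation $\partial L/\partial\gamma=0$ has no root in $[\gs-\eps_0,\gs+\eps_0]$.
\end{enumerate}
\end{theo}

The set $\Gamma$ may be an arbitrarily short interval around $\gs$. By (c), looking for a root of the likelihood equation, as the Newton--Raphson algorithm does, cannot avoid the lower bound when $-1<\gs<0$. For $b=3$, Condition \eqref{eq:cond} covers $-0.87\leq\gs<0$. Some restriction on $b$ is necessary, see Remark~\ref{rem:low}. We do not claim that $1/3$ is optimal, and we do not identify the constant in the exponent outside \eqref{eq:cond}.

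\begin{theo}\label{th:pos}
Assume that $\gs>0$, and let $b\in\RR$. The following statements hold for every small enough $\eps>0$.
\begin{enumerate}
\item[(a)] If $0\notin\Gamma$, then $P_n(\eps)=n^{-1+o(1)}$.
\item[(b)] If $0\in\Gamma$, then both $P_n(\eps)$ and $\mathcal{R}_n$ are equal to
\[
\exp\Big(-\frac{1+o(1)}{a}\,\log\log n\cdot\log\log\log n\Big).
\]
\end{enumerate}
\end{theo}

\cite{gom2} add up the criteria \eqref{eq:L} of several replicates, in a model whose true initial residuals are null. For stationary replicates, very few of them can be pooled in this way.

\begin{coro}\label{cor:panel}
Assume that $\gs<0$ and $b\geq1/3$. Let $\widehat\gamma_J$ maximize over $\Gamma$ the sum of the criteria of $J=J_n$ independent stationary series of length $n\to\infty$. There exist $\eps_0,c,C>0$ such that:
\begin{enumerate}
\item[(a)] if $\log J\leq c\log^*n$, then $\widehat\gamma_J$ is consistent;
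\item[(b)] if $\log J\geq C\log^*n$ and $\Gamma$ meets $[0,\infty)$, then $\PP(|\widehat\gamma_J-\gs|>\eps_0)\to1$.
\end{enumerate}
\end{coro}

The proofs rest on three propositions, which are stated in terms of the deviance $d(y,w)=y\log y-y-yw+e^w\geq0$. Put $d_t^\star=d(Y_t,W_t^\star)$, $d_t(\bd)=d(Y_t,W_t(\bd))$ and
\[
D_n^\star=\sum_{t=1}^nd_t^\star,\qquad D_n(\bd)=\sum_{t=1}^nd_t(\bd),\qquad T=\sum_{t=1}^{\tau}d_t(\gs).
\]
Maximizing $L$ is the same as minimizing $D_n$. The first proposition says that the observations after $\tau$ identify the parameter with high probability.

\begin{prop}\label{prop:bulk}
For every $\bd^\star=(b,\gs)$ there exist $c_0,C_0>0$ such that, for all $\eps\in(0,1/2]$ and $n\geq1$, with $N=\exp(C_0\log^2\eps)$,
\[
\PP\Big(\inf_{\bd\in\RR^2,\ \|\bd-\bd^\star\|\geq\eps}\ \sum_{\tau<t\leq n}d_t(\bd)\leq D_n^\star+c_0\eps^2n\Big)\leq nNe^{-n/N}.
\]
\end{prop}

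The other two describe the contribution of the observations up to $\tau$.

\begin{prop}\label{prop:T}
If $\gs<0$ and $b\geq1/3$, then $\PP(T\geq x)\leq\rho^{(1+o(1))\log^*x}$ as $x\to\infty$. If $\gs>0$, then $\PP(T\geq\exp e^v)\leq e^{-(1+o(1))\psi(v)}$ as $v\to\infty$, where $\psi(v)=(v\log v)/a$.
\end{prop}

\begin{prop}\label{prop:A}
Assume that $\gs<0$ and $b\geq1/3$. There exist $\eps_0>0$, $\gamma'\in\Gamma$, integers $r=\log^*n+O(1)$ and events $A_n\in\F_r$, contained in $\{Y_0=0\}$, such that for all large $n$:
\begin{enumerate}
\item[(a)] on $A_n$, we have $D_n(\bd)\geq e^n$ whenever $\|\bd-\bd^\star\|\leq\eps_0$;
\item[(b)] $\PP(A_n\cap\{D_n(\gamma')\geq e^n\})\leq Cne^{-n}$;
\item[(c)] $\PP(A_n)\geq e^{-C\log^*n}$, and $\PP(A_n)\geq c\rho^{\log^*n}$ under \eqref{eq:cond}.
\end{enumerate}
\end{prop}

\subsection{Variable selection}

An irrelevant covariate can compensate for the wrong starting value, and the likelihood then favours it strongly.

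\begin{theo}\label{th:sel}
Let $q=1$, $p\geq1$, $\gs<0$, $b\geq1/3$ and $\beta_1^\star=\dots=\beta_p^\star=0$, the process being stationary. There exist $\nu,c,C>0$ with the following property. Suppose that the first covariate is deterministic, with $x_{t,1}\in\{0,1\}$, $x_{1,1}=1$ and $\sum_{t\leq n}x_{t,1}\leq\nu n$. Let $\bd^\circ$ be obtained from $\bd^\star$ by setting $\beta_1=|\gs|$. Then, for all large $n$,
\[
\PP\Big(L(\bd^\circ)\geq cn+\sup_{\bd:\ \beta_1=\dots=\beta_p=0}L(\bd)\Big)\geq e^{-C\log^*n}.
\]
\end{theo}

The indicator of $t\equiv1$ modulo a large enough period satisfies these assumptions. Subtracting an $\ell_1$ or $\ell_0$ penalty with any weight $\lambda_n=o(n)$ from $L$ thus leaves a probability of false selection of at least $e^{-C\log^*n}$. This statement is about the penalized likelihood itself. We do not analyse the quadratic approximation and the subsampling step of \cite{los}.

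The lower bound for estimation extends to any finite order and any number of covariates.

\begin{theo}\label{th:q}
Let \eqref{eq:model} hold for $t\geq1$, with $q<\infty$ and deterministic covariates $|x_{t,i}|\leq1$. Assume that $\gamma_q^\star\neq0$, that some $\gamma_j^\star$ is negative, and that
$\pi=\PP(E_0^\star=\dots=E_{1-q}^\star=-1)>0$. There exist $b_0,\eps>0$, depending only on $\bg^\star$, with the following property. If $b_0\leq\beta_0^\star+\sum_i\beta_i^\star x_{t,i}\leq b_1$ for all $t$, then for $n\geq n_0$,
\[
\PP\big(L(\bd)<L(\mathbf{0})\text{ whenever }\|\bd-\bd^\star\|_1\leq\eps\big)\geq\pi e^{-C\log^*n}.
\]
The constants $C$ and $n_0$ depend only on $\bg^\star$ and $b_1$.
\end{theo}

The condition $\pi>0$ holds as soon as the series has run for $q$ steps before being observed. On the event above, no point of the ball maximizes the penalized likelihood, for any penalty that is smallest at $\mathbf{0}$ and any parameter set containing $\mathbf{0}$.

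\subsection{Practical implementation}

For $p=0$ and $q=1$, a small change in the criterion removes the slow rates. Let $\widetilde L(\bd)$ be either of the following:
\begin{itemize}
\item the sum in \eqref{eq:L} restricted to $\tau<t\leq n$;
\item the supremum of \eqref{eq:L} over the starting value $W_1\in\RR$.
\end{itemize}
The second choice follows the treatment of presample residuals by \cite{box}. It discards no data, which matters when null counts are rare.

\begin{coro}\label{cor:fix}
For every $\bd^\star=(b,\gs)$ and $\eps>0$, there exists $c>0$ such that, for all large $n$,
\[
\PP\big(\widetilde L(\bd)\geq\widetilde L(\bd^\star)\text{ for some $\bd\in\RR^2$ with }\|\bd-\bd^\star\|\geq\eps\big)\leq e^{-cn}.
\]
\end{coro}

The order $n$ of the exponent is optimal. Indeed, the null sample has probability at least $e^{-Cn}$ under each of two parameters at distance $2\eps$, and on this sample any estimator is at distance at least $\eps$ from one of them.

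\section{Numerical illustration}\label{sec:num}

The explosion does not require unusual counts. Take $\gs=-0.8$ and $b=\log8-0.8$. Suppose that $Y_0=0$ and that each later count is the integer nearest to its conditional mean. The two recursions give the following rounded values.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccccccc}
$t$&1&2&3&4&5&6&7\\
\hline
$\mu_t^\star$&8&3.59&3.28&3.85&3.49&4.02&3.61\\
$Y_t$&8&4&3&4&3&4&4\\
$W_t^\star$&2.08&1.28&1.19&1.35&1.25&1.39&1.28\\
$W_t(\gs)$&1.28&0.30&$-0.29$&$-1.14$&$-7.92$&$-6.6\cdot10^3$&$<-10^{2800}$
\end{tabular}
\end{center}
The seventh observation alone adds more than $10^{2800}$ to the deviance of the true parameter. By comparison, the deviance of $\gamma=0$ grows linearly in $n$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary bounds}

If $\gs<0$, then $\mu_t^\star\leq m$. If $\gs>0$, then $\mu_t^\star\geq m$ and
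\[
\EE[\mu_t^\star\mid\F_{t-2}]=m\exp\big(\mu_{t-1}^\star(e^{\gs/\mu_{t-1}^\star}-1)\big)\leq m\exp(m(e^a-1)),
\]
because $\mu(e^{\gs/\mu}-1)$ decreases in $\mu$. In both cases, by Jensen's inequality, there is a constant $C_1$ such that
\begin{equation}\label{eq:zero}
\EE[Y_t\mid\F_{t-2}]\leq C_1,\qquad \PP(Y_t=0\mid\F_{t-2})\geq p_0:=e^{-C_1}.
\end{equation}

If $Y$ is Poisson with mean $e^w$, Chernoff's bound reads $\PP(d(Y,w)\geq x)\leq2e^{-x}$. Hence
\begin{equation}\label{eq:dev}
\EE[d_t^\star\mid\F_{t-1}]\leq2,\qquad \EE[e^{d_t^\star/2}\mid\F_{t-1}]\leq3.
\end{equation}
A null count resets the recursion, so $W_t(\gs)=W_t^\star$ for $t>\tau$. It follows that
\begin{equation}\label{eq:split}
D_n(\gs)\leq T+D_n^\star.
\end{equation}

Let $\xi_t\in\{0,1\}$ be adapted, with $\EE[\xi_t\mid\F_{t-h}]\leq\alpha$. Applying the Azuma--Hoeffding inequality in each residue class modulo $h$ gives, for $n\geq h$,
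\begin{equation}\label{eq:azuma}
\PP\Big(\sum_{t=1}^n\xi_t\geq(\alpha+\eta)n\Big)\leq he^{-\eta^2n/h}.
\end{equation}

Finally, put $a(\bd)=|\gamma|e^{\gamma-\beta_0}$. For $\gamma<0$, the variable $X_t(\bd)=\beta_0-\gamma-W_t(\bd)$ is nonnegative and satisfies
\begin{equation}\label{eq:X}
X_1(\bd)=|\gamma|,\qquad X_{t+1}(\bd)=a(\bd)\,Y_t\,e^{X_t(\bd)}.
\end{equation}

\subsection{Proofs of Proposition \ref{prop:bulk} and Corollary \ref{cor:fix}}

We group the observations according to the counts seen since the last zero, in the manner of the context models of \cite{rissanen}.

Let $\eta=c_1\eps^2$, where the small constant $c_1$ is chosen below. Take integers $k=O(\log(1/\eta))$ and $M=O(k/\eta)$ such that $(1-p_0)^{k/2}+kC_1/M\leq\eta$. We may assume that $n\geq N$, since the bound is trivial otherwise.

Let $\mathcal{U}$ be the set of words of length less than $k$ on $\{1,\dots,M\}$, including the empty word $\emptyset$. Then $|\mathcal{U}|\leq\exp(C\log^2\eps)$. We say that $t$ has context $u\in\mathcal{U}$ if $(Y_1,\dots,Y_{t-1})$ ends with a zero followed by $u$. In that case $t>\tau$, $W_t(\bd)=w_u(\bd)$ for a deterministic function $w_u$, and $W_t^\star=w_u^\star:=w_u(\bd^\star)$. Let $n_u$ be the number of times $t\leq n$ with context $u$, and let $\bar Y_u$ be the mean count at these times. Let $I$ be the set of times in $\{1,\dots,n\}$ that have no context. We need three estimates.

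First, if $t\in I$ and $t>k$, then $Y_{t-k},\dots,Y_{t-1}$ contain no zero or contain a count larger than $M$. By \eqref{eq:zero}, this has probability at most $\eta$ given $\F_{t-k-2}$. By \eqref{eq:azuma}, $|I|\leq k+2\eta n\leq3\eta n$ except with probability $(k+2)e^{-\eta^2n/(k+2)}$. The event $\{t\in I\}$ belongs to $\F_{t-1}$, so \eqref{eq:dev} gives $\EE\exp\sum_{t\in I}(d_t^\star/2-\log3)\leq1$. Outside a further event of probability $e^{-\eta n}$, we therefore have
\begin{equation}\label{eq:b1}
\sum_{t\in I}d_t^\star\leq9\eta n.
\end{equation}

Secondly, the counts at the successive times with context $u$ are independent Poisson variables with mean $e^{w_u^\star}$, because these times are predictable. We apply Chernoff's bound to each $u$ and each possible value of $n_u$. Except with probability $2n|\mathcal{U}|e^{-\eta n/|\mathcal{U}|}$,
\begin{equation}\label{eq:b2}
\sum_un_u\,d(\bar Y_u,w_u^\star)\leq\eta n.
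\end{equation}

Thirdly, $\PP(Y_{t-2}=0,Y_{t-1}=1\mid\F_{t-4})\geq p_0me^{-m}$. By \eqref{eq:azuma} applied to the complementary events, $\min(n_\emptyset,n_1)\geq cn$ except with probability $4e^{-cn}$. If $C_0$ is large, all these exceptional probabilities add up to at most $nNe^{-n/N}$.

Assume now that the three estimates hold. Since $d(y,w)-d(y,w')$ is affine in $y$, \eqref{eq:b1} and \eqref{eq:b2} give, for every $\bd$,
\begin{align*}
\sum_{\tau<t\leq n}d_t(\bd)-D_n^\star
&\geq\sum_un_u\big[d(\bar Y_u,w_u(\bd))-d(\bar Y_u,w_u^\star)\big]-9\eta n\\
&\geq\sum_un_u\big[d(\bar Y_u,w_u(\bd))+d(\bar Y_u,w_u^\star)\big]-11\eta n\\
&\geq\frac{cn}{2}\sum_{u\in\{\emptyset,1\}}\big(e^{w_u(\bd)/2}-e^{w_u^\star/2}\big)^2-11\eta n.
\end{align*}
The last line uses $d(y,w)\geq(\sqrt y-e^{w/2})^2$. We have $w_\emptyset=\beta_0-\gamma$ and $w_1=w_\emptyset+\gamma e^{-w_\emptyset}$, so $\bd\mapsto(e^{w_\emptyset/2},e^{w_1/2})$ is a diffeomorphism of $\RR^2$ onto $(0,\infty)^2$. The last sum is thus at least $c\eps^2$ when $\|\bd-\bd^\star\|\geq\eps$. The constants $c$ do not depend on $c_1$, and taking $c_1$ small proves Proposition~\ref{prop:bulk}.

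For both versions of $\widetilde L$, the corresponding deviance is at most $D_n^\star$ at $\bd^\star$ and at least $\sum_{\tau<t\leq n}d_t(\bd)$ at $\bd$. This proves Corollary~\ref{cor:fix}. \qed

\medskip

Take $\eps_n=\exp(-(\log n)^{1/3})$ in Proposition~\ref{prop:bulk}, so that $N=n^{o(1)}$. With \eqref{eq:split} we obtain, for large $n$,
\begin{equation}\label{eq:far}
\PP\Big(\inf_{|\gamma-\gs|\geq\eps_n}D_n(\gamma)\leq D_n(\gs)\Big)\leq\PP(T\geq\sqrt n)+e^{-\sqrt n}.
\end{equation}
Since $\Gamma$ is bounded, it follows that for fixed $\eps$ and large $n$,
\begin{equation}\label{eq:upper}
P_n(\eps)+\mathcal{R}_n\leq C\,\PP(T\geq\sqrt n)+2\eps_n^2.
\end{equation}

\subsection{Proofs for a negative coefficient}

In this subsection $g=-\gs>0$ and, except in Remark~\ref{rem:low}, $b\geq1/3$. Put $X_t^\star=b+g-W_t^\star$. Then
\[
\mu_t^\star=me^{-X_t^\star},\qquad X_{t+1}^\star=Y_tf(X_t^\star)=gY_t/\mu_t^\star,\qquad\text{where } f(x)=ae^x.
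\]
Since $a=ge^{-g-b}\leq e^{-4/3}<2e^{-2}$, the map $f$ has two fixed points, which satisfy $0<x_-<1$ and $x_+>2$. Orbits of $f$ started below $x_+$ converge monotonically to $x_-$, and orbits started above $x_+$ tend to infinity.

We begin with two lemmas. The first constructs a sequence of counts after which the recursion diverges at all parameters near $\bd^\star$, while the true process and the recursion at some other point $\gamma'$ do not.

\begin{lemma}\label{lem:word}
There exist a negative $\gamma'\in\Gamma$, numbers $\eps_0>0$ and $x^\star<x_+$, and positive integers $y_1,\dots,y_s$ such that the following holds on $B=\{Y_0=0,Y_1=y_1,\dots,Y_s=y_s\}$.
\begin{enumerate}
\item[(a)] $X_{s+1}^\star=x^\star$, and $X_t(\gamma')\leq X_t^\star$ for all $t>s$.
\item[(b)] If $k\geq0$, $\tau>s+k$ and $\|\bd-\bd^\star\|\leq\eps_0$, then $X_{s+1+k}(\bd)\geq\tow(k)$.
\end{enumerate}
\end{lemma}

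\begin{proof}
The function $x\mapsto xe^{-x}$ has no local minimum on $(0,\infty)$, and $\gs$ is interior to $\Gamma$. Hence there is a negative $\gamma'\in\Gamma$ with $a'=a(\gamma')<a$. The fixed points of $x\mapsto a'e^x$ satisfy $x_-'<x_-$ and $x_+'>x_+$.

On $\{Y_0=0\}$ we have $X_1^\star=0$. Since $f(g)=ge^{-b}<g$, we have $X_1(\gs)=g\in(x_-,x_+)$. In the same way, $X_1(\gamma')\in(x_-',x_+')$. We choose the counts in three stages.

First take counts equal to $1$. Then $X_t^\star$ stays below $x_-$, $X_t(\gs)$ stays above $x_-$, and $X_t(\gamma')$ tends to $x_-'$. After finitely many steps,
\[
U:=\max(X_t^\star,X_t(\gamma'))<x_-<V:=X_t(\gs).
\]

Next, as long as $V\leq x_+$, take as the next count the largest integer $y$ with $yf(U)<x_+$, and replace $(U,V)$ by $(yf(U),yf(V))$. Since $U<x_+$, we have $y\geq1$ and $yf(U)\geq x_+/2$. The new $U$ is still smaller than $x_+$ and still bounds $X_t^\star$ and $X_t(\gamma')$. The new $V$ is still $X_t(\gs)$. Moreover,
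\[
yf(V)-yf(U)=yf(U)(e^{V-U}-1)\geq\frac{x_+}{2}(V-U).
\]
As $x_+>2$, we reach $V>x_+$ in finitely many steps.

Finally, take counts equal to $1$ again. Now $X_t^\star\to x_-$, $X_t(\gamma')\to x_-'$ and $X_t(\gs)\to\infty$. With $\kappa=\log(4/a)$, stop at a time $s+1$ at which $X_{s+1}(\gamma')\leq X_{s+1}^\star$ and $X_{s+1}(\gs)>2\kappa+1$. Statement (a) follows from \eqref{eq:X} and $a'<a$.

By continuity, there is $\eps_0\in(0,g)$ such that $X_{s+1}(\bd)\geq2\kappa+1$ and $a(\bd)\geq a/2$ when $\|\bd-\bd^\star\|\leq\eps_0$. If $X_t(\bd)\geq z+\kappa$ with $z\geq\kappa$, and if $Y_t\geq1$, then $X_{t+1}(\bd)\geq2e^z\geq e^z+\kappa$. Statement (b) follows by induction.
\end{proof}

\begin{lemma}\label{lem:run}
Let $S_k(x)=\PP(\tau>k\mid X_1^\star=x)$ for $x\geq0$. The limit $\rho=\lim_k\|S_k\|_\infty^{1/k}$ exists and belongs to $(0,1)$. For each $x\in[0,x_+)$, we have $S_k(x)\geq e^{-Ck}$, and under \eqref{eq:cond} we have $\inf_k\rho^{-k}S_k(x)>0$.
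\end{lemma}

\begin{proof}
The sequence $\|S_k\|_\infty$ is submultiplicative and at most $(1-e^{-m})^k$. From a state in $[0,x_+)$, a count equal to $1$ has probability at least $me^{-x_+-m}$ and leads to a state in $[0,x_+)$. This proves all the claims except the last.

Assume \eqref{eq:cond}. From a state $x\leq2g$, the mean $\mu$ of the count $Y$ is at least $e^{b-g}$. By Chebyshev's inequality, $0<Y<2\mu$ with probability at least $1-e^{g-b}$, and the next state is then at most $2g$. Hence $\rho\geq1-e^{g-b}>g$.

We construct an eigenfunction from an inequality of the type introduced by \cite{doeblin}. Let $Q\phi(x)=\EE[\phi(Yf(x))\mathbf{1}_{Y\geq1}]$, where $Y$ is Poisson with mean $\mu=me^{-x}$, so that $S_k=Q^k1$. Write $[\phi]$ for the Lipschitz constant of $\phi$. Differentiating term by term, and using $\EE|Y-\mu|\leq\sqrt m$ and $\mu f(x)=g$, we get
\[
[Q\phi]\leq\sqrt m\,\|\phi\|_\infty+g[\phi].
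\]
For $0<z<1/\rho$, the function $G_z=\sum_{k\geq0}z^kS_k$ is bounded and satisfies $G_z=1+zQG_z$. The inequality above, applied to the partial sums, gives $[G_z]\leq\sqrt m\,\|G_z\|_\infty/(\rho-g)$. Iterating $zQG_z\leq(1-1/\|G_z\|_\infty)G_z$ gives $z\rho\leq1-1/\|G_z\|_\infty$, so $\|G_z\|_\infty\to\infty$ as $z\uparrow1/\rho$. Also $G_z(x)\leq1+zme^{-x}\|G_z\|_\infty$.

By the Arzel\`a--Ascoli theorem, $G_z/\|G_z\|_\infty$ therefore converges uniformly on $[0,\infty)$ along a sequence $z\uparrow1/\rho$. The limit $h$ is nonnegative and Lipschitz, with $\|h\|_\infty=1$ and $Qh=\rho h$. Thus $S_k\geq\rho^kh$.

It remains to show that $h>0$ on $[0,x_+)$. Since $h(f(x))>0$ implies $h(x)>0$, and since the orbit of $x$ tends to $x_-$, it suffices to prove that $h(x_-)>0$. Suppose that $h(x_-)=0$. For a word $u$ of $k$ positive counts, let $P_x(u)$ be its probability from the state $x$, and let $F_u(x)$ be the state it leads to. Then $h(F_u(x_-))=0$ for every $u$.

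The map $F_u$ is increasing and convex, and $F_u'(x)$ is the product of the $k$ states that follow $x$. Each of these has conditional mean $g$, so $\sum_uP_x(u)F_u'(x)=g^k$. For $x\geq x_-$, we obtain
\[
\rho^kh(x)=\sum_uP_x(u)h(F_u(x))\leq[h]\sum_uP_x(u)\big(F_u(x)-F_u(x_-)\big)\leq[h]\,x\,g^k.
\]
Since $g<\rho$, the function $h$ vanishes on $[x_-,\infty)$. Now $f'\leq x_-$ on $[0,x_-]$, so $F_u(x)\geq f^{\circ k}(0)\geq x_--x_-^{k+1}$ for every $x\geq0$. Hence $\rho^kh(x)\leq[h]\,x_-^{k+1}\|S_k\|_\infty$. As $x_-<1$, this forces $h=0$, a contradiction.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:A}}
Let $k=\log^*n+2$, $r=s+1+k$ and $A_n=B\cap\{\tau>r\}$. Then $\PP(A_n)=\PP(B)S_{k+1}(x^\star)$ with $\PP(B)>0$, so (c) follows from Lemma~\ref{lem:run}.

On $A_n$, Lemma~\ref{lem:word} gives
\begin{equation}\label{eq:tower}
Y_r\geq1\quad\text{and}\quad X_r(\bd)\geq\exp(e^n)\quad\text{whenever }\|\bd-\bd^\star\|\leq\eps_0.
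\end{equation}
Since $d(y,w)\geq-1-w$ for $y\geq1$ and $w\leq0$, this proves (a).

On $B$ and for $t>s$, we have $W_t^\star-W_t(\gamma')\leq g$, and hence $d_t(\gamma')\leq d_t^\star+gY_t+e^{b-\gamma'}$. Thus $\EE[D_n(\gamma')\mathbf{1}_B]\leq Cn$, and Markov's inequality gives (b). \qed

\subsubsection{Proof of Proposition \ref{prop:T} for $\gs<0$}
Let $k$ be large. Outside an event of probability at most $\|S_k\|_\infty+kme^{-k^2}=\rho^{k+o(k)}$, we have $\tau\leq k$ and $Y_1,\dots,Y_k\leq e^{k^2}$. Since $a\leq1$, the variables $Z_t=X_t(\gs)+k^2+1$ then satisfy
\[
Z_1\leq e^k,\qquad Z_{t+1}\leq e^{Z_t-1}+k^2+1\leq e^{Z_t}.
\]
So $Z_t\leq z:=\tow(k+\log^*k)$ for $t\leq k$. As $d_t(\gs)\leq Y_t\log Y_t+Y_tX_t(\gs)+m$, we get
\[
T\leq k(e^{k^2}z+m)<e^z.
\]
For $k=\log^*x-\log^*(\log^*x)-2$, we have $e^z\leq\tow(\log^*x-1)<x$, which proves the claim. \qed

\subsubsection{Proof of Theorem \ref{th:neg}}
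By \eqref{eq:upper} and Proposition~\ref{prop:T}, both $P_n(\eps)$ and $\mathcal{R}_n$ are at most $\rho^{(1+o(1))\log^*n}$.

On $A_n\cap\{D_n(\gamma')<e^n\}$, the point $\gamma'$ has a smaller deviance than every point of $[\gs-\eps_0,\gs+\eps_0]$. Hence $P_n(\eps_0)\geq\PP(A_n)-Cne^{-n}$, and $\mathcal{R}_n\geq\eps_0^2P_n(\eps_0)$. This gives the lower bounds in (a) and (b). The formula for $\rho$ in (b) follows from Lemma~\ref{lem:run} and $p_0S_k(0)\leq\PP(\tau>k)\leq\|S_k\|_\infty$.

For (c), decrease $\eps_0$ so that $[\gs-\eps_0,\gs+\eps_0]\subset(-1,0)$. The bounds below are uniform on this interval. A dot denotes differentiation with respect to $|\gamma|$, and $\alpha=1/|\gamma|-1\in[c,C]$. By \eqref{eq:X},
\[
\dot X_1=1,\qquad \dot X_{t+1}=X_{t+1}(\alpha+\dot X_t)\geq0.
\]
Choose $C_2\geq1$ such that $a(\gamma)e^x\geq x$ for $x\geq C_2$, and put $\bar X_t=\max(C_2,X_t)$. If $Y_t\geq1$ then $\bar X_t\leq\bar X_{t+1}$, and if $Y_t=0$ then $\dot X_{t+1}=0$. By induction $\dot X_t\leq((1+\alpha)\bar X_t)^t$, so $e^{W_t}\dot X_t\leq Ce^{-X_t}\dot X_t\leq(Cn)^n$ for $t\leq n$. On $A_n$, \eqref{eq:tower} and $\dot X_r\geq\alpha X_r$ now give
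\[
\dot L=\sum_{t=1}^n(Y_t-e^{W_t})(1-\dot X_t)\leq\sum_{t=1}^nY_t+n(Cn)^n-\alpha\exp(e^n).
\]
For large $n$ this is negative unless $\sum_tY_t>n^2$, an event of probability at most $m/n$. \qed

\subsubsection{Proof of Corollary \ref{cor:panel}}
Part (a) follows from \eqref{eq:far}, Proposition~\ref{prop:T} and a union bound over the series.

For (b), take $\gamma''\geq0$ in $\Gamma$. We have $b-\gamma''\leq W_t(\gamma'')\leq b+a(\gamma'')Y_{t-1}$, and each count is stochastically dominated by a Poisson variable with mean $m$. Hence $\EE D_n(\gamma'')\leq Cn$, and the pooled deviance at $\gamma''$ is less than $Jn^2$ with probability tending to one.

If $C$ is large, then $J\PP(A_n)\to\infty$. With probability tending to one, at least $J\PP(A_n)/2$ of the series then realize $A_n$. In that case the pooled deviance is at least $J\PP(A_n)e^n/2>Jn^2$ throughout $[\gs-\eps_0,\gs+\eps_0]$. \qed

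\begin{rem}\label{rem:low}
Theorem~\ref{th:neg} fails for very small intercepts. Suppose that $m\leq\min(1,g)$, so that $a\geq\max(1,g)$. Since $ye^u\leq e^{yu}$ for $y,u\geq1$, induction gives $X_t(\gs)\leq f(X_t^\star)$ for all $t\geq1$. Thus $d_t(\gs)\leq d_t^\star+Y_tf(X_t^\star)+m$, and $\EE T\leq(2+g+m)\EE\tau<\infty$. By Proposition~\ref{prop:bulk} and \eqref{eq:split}, $P_n(\eps)=O(1/n)$.
\end{rem}

\subsection{Proofs for a positive coefficient}

In this subsection $\gs>0$. For $\gamma>0$, put $\sigma_t(\gamma)=\gamma e^{-W_t(\gamma)}$. Then
\begin{equation}\label{eq:sigma}
W_{t+1}(\gamma)=b-\gamma+\sigma_t(\gamma)Y_t,\qquad \sigma_{t+1}(\gamma)=a(\gamma)e^{-\sigma_t(\gamma)Y_t}.
\end{equation}
The same relations hold for $W_t^\star$ and $\sigma_t^\star=\gs/\mu_t^\star$.

\subsubsection{Proof of Proposition \ref{prop:T} for $\gs>0$}
A Poisson variable with mean $\mu$ exceeds $y\geq\mu$ with probability at most $(e\mu/y)^y$. Since $\mu_{t-1}^\star\geq m$, for $u>e\gs$ we get
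\[
\PP(\mu_t^\star>me^u)=\PP(Y_{t-1}>u\mu_{t-1}^\star/\gs)\leq(e\gs/u)^{u/a}.
\]
Consequently, $\PP(Y_t>e^v)\leq\PP(\mu_t^\star>e^{v-2})+\exp(-e^v)\leq e^{-(1+o(1))\psi(v)}$.

For a fixed $\gamma>0$ we have $b-\gamma\leq W_t(\gamma)\leq b+a(\gamma)Y_{t-1}$, so $d_t(\gamma)\leq\exp(C(1+Y_{t-1}+Y_t))$. Therefore
\begin{equation}\label{eq:tail}
\sup_{t\geq1}\PP\big(d_t(\gamma)\geq\exp e^{v-1}\big)\leq e^{-(1+o(1))\psi(v)}.
\end{equation}
By \eqref{eq:zero}, $\PP(\tau>v^2)\leq e^{-cv^2}$ for large $v$. A union bound over $t\leq v^2$ completes the proof. \qed

\subsubsection{Proof of Theorem \ref{th:pos}}
The next lemma shows that the tail in \eqref{eq:tail} is attained as soon as $\sigma_t(\gamma)<\sigma_t^\star$. It does not matter whether this gap comes from a wrong starting value or from a wrong parameter, and this explains the exponent $-1$ in (a).

\begin{lemma}\label{lem:pos}
Let $G\subset(0,\infty)$ be compact, and let $\eta>0$ and $t\geq1$. Condition on a past $\F_{t-1}$ for which $\sup_G\sigma_t(\gamma)<\sigma_t^\star$. For all large $v$, there is an event in $\F_{t+4}$, of conditional probability at least $e^{-(1+\eta)\psi(v)}$, on which
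\[
Y_t,\dots,Y_{t+3}\leq e^{Cv},\qquad Y_{t+4}=0,\qquad \Delta:=\inf_Gd_{t+4}(\gamma)\geq\exp e^v.
\]
If $\gamma'>0$ satisfies $\sigma_t(\gamma')>\sup_G\sigma_t(\gamma)$, we may also require that $\sum_{u=t}^{t+4}d_u(\gamma')\leq\Delta/2$. The constant $C$ and the threshold on $v$ depend on $t$ and on the past only through $\sigma_t^\star$ and $\sigma_t(\cdot)$.
\end{lemma}

\begin{proof}
Fix $\zeta\in(0,1/4)$ with $1/(1-4\zeta)<1+\eta$. Prescribe $Y_t=y_1$ and $Y_{t+1}=y_2:=\lceil\zeta/\sigma_{t+1}^\star\rceil$. By \eqref{eq:sigma}, as $y_1\to\infty$, we have $\sigma_{t+1}^\star\to0$ and $\inf_G\sigma_{t+1}(\gamma)/\sigma_{t+1}^\star\to\infty$. Hence $\sigma_{t+1}^\star y_2\to\zeta$ and $\inf_G\sigma_{t+1}(\gamma)y_2\to\infty$. We fix $y_1$ so large that
\[
\sigma_{t+2}^\star\geq a(1-2\zeta),\qquad \sup_G\sigma_{t+2}(\gamma)\leq a\zeta.
\]

Next prescribe
\[
Y_{t+2}=y_3:=\Big\lceil\frac{v}{a(1-4\zeta)}\Big\rceil,\qquad Y_{t+3}\in[\mu_{t+3}^\star/2,\,2\mu_{t+3}^\star],\qquad Y_{t+4}=0.
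\]
The first requirement has probability $\exp(-(1+o(1))y_3\log y_3)$. The second has probability tending to one, because $\mu_{t+3}^\star\to\infty$. It implies $\sigma_{t+3}^\star Y_{t+3}\in[\gs/2,2\gs]$, so the third has probability bounded below. This gives the stated probability. The bound on the counts follows from $\mu_{t+3}^\star\leq me^{ay_3}$. Uniformly on $G$,
\[
\sigma_{t+3}(\gamma)/\sigma_{t+3}^\star\geq ce^{a(1-3\zeta)y_3}\geq ce^{(1+\zeta)v}.
\]
So $W_{t+4}(\gamma)\geq e^v$ for large $v$, and $d(0,w)=e^w$ gives the bound on $\Delta$.

For the last claim, taking $y_1$ large also ensures that $\sigma_{t+1}(\gamma')\leq\frac12\inf_G\sigma_{t+1}(\gamma)$, and then that
\[
\sigma_{t+2}(\gamma')/\sigma_{t+2}(\gamma)\geq c\exp(\sigma_{t+1}(\gamma)y_2/2)\geq2\quad\text{on }G.
\]
Thus $\sigma_{t+2}(\gamma')-\sup_G\sigma_{t+2}(\gamma)$ is a positive constant, and $\sigma_{t+3}(\gamma')\leq\frac12\inf_G\sigma_{t+3}(\gamma)$ for large $v$. Hence $d_{t+4}(\gamma')\leq C\sqrt\Delta$. For $t\leq u\leq t+3$ we have $|W_u(\gamma')|\leq Cv$, so $d_u(\gamma')\leq e^{Cv}$. The sum of these five terms is at most $\Delta/2$ for large $v$.
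\end{proof}

\emph{Lower bounds.} Let $\eps$ be so small that $G=[\gs-\eps,\gs+\eps]\subset(0,\gs e^{\gs})$ and that $\Gamma$ contains some $\gamma'>\gs+\eps$. On $\{Y_0=0\}$ we have $\sigma_1^\star=\gs e^{\gs-b}$ and $\sigma_1(\gamma)=\gamma e^{-b}$. Lemma~\ref{lem:pos} applies with $t=1$. It yields an event $A\in\F_5$, contained in $\{Y_5=0\}$, with $\PP(A)\geq p_0e^{-(1+\eta)\psi(v)}$.

For (a), choose $v$ with $\psi(v)=(1+\eta)\log n$, and note that $e^v/\log n\to\infty$. The terms $d_t(\gamma')$ with $t>5$ have the same law given $A$ as given $Y_5=0$. By \eqref{eq:zero} and \eqref{eq:tail}, their sum is at most $n\exp e^{v-1}<\Delta/2$ with conditional probability tending to one. In that case $D_n(\gamma')<\inf_GD_n(\gamma)$. Hence $P_n(\eps)\geq cn^{-(1+\eta)^2}$ for every $\eta>0$.

For (b), choose $v=\log\log n+2$, so that $\Delta\geq n^7$. By \eqref{eq:zero}, we have $\sum_{t\leq n}Y_t\leq n^2$ with probability tending to one given $A$. In that case $D_n(0)=\sum_td(Y_t,b)\leq Cn^4<\Delta$. Hence $P_n(\eps)\geq ce^{-(1+\eta)\psi(v)}$ for every $\eta>0$, and $\mathcal{R}_n\geq\eps^2P_n(\eps)$.

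\emph{Upper bounds.} The bound in (b) follows from \eqref{eq:upper} and Proposition~\ref{prop:T}. For (a), the points of $\Gamma$ at distance at least $\eps$ from $\gs$ are covered by three compact sets:
\[
G_1=\Gamma\cap(0,\gs-\eps],\qquad G_2=\Gamma\cap[\gs+\eps,\infty),\qquad G_3=\Gamma\cap(-\infty,0).
\]
Fix $\eta\in(0,1)$ and a nonempty $G_i$. We claim that, for large $v$, each block of eight consecutive times contains a time $u$ with $\inf_{G_i}d_u(\gamma)\geq\exp e^v$, with probability at least $ce^{-(1+\eta)\psi(v)}$ given the past. By \eqref{eq:zero}, we may assume that $Y_t=0$, where $t$ is the second time of the block.

On $G_1$, we have $\sigma_{t+1}(\gamma)=a(\gamma)\leq a(\gs-\eps)<a=\sigma_{t+1}^\star$, so Lemma~\ref{lem:pos} applies at time $t+1$.

On $G_2$, prescribe a large fixed count $Y_{t+1}=y$. Then $\sigma_{t+2}(\gamma)/\sigma_{t+2}^\star=(a(\gamma)/a)e^{-(a(\gamma)-a)y}\leq1/2$, so Lemma~\ref{lem:pos} applies at time $t+2$.

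On $G_3$, prescribe $Y_{t+1}=\lceil(1+\eta/2)v/a\rceil$, $Y_{t+2}\in[\mu_{t+2}^\star/2,2\mu_{t+2}^\star]$ and $Y_{t+3}=Y_{t+4}=1$. As in Lemma~\ref{lem:pos}, this has the required probability. We have $Y_{t+2}\geq ce^{(1+\eta/2)v}$, and \eqref{eq:X} gives $X_{t+4}(\gamma)\geq a(\gamma)\exp(a(\gamma)Y_{t+2})$. Since $d_{t+4}(\gamma)\geq X_{t+4}(\gamma)-C$, the claim follows.

Now choose $v$ with $\psi(v)=(1-\eta)\log n$. By the claim, $D_n\geq\exp e^v$ on $G_1\cup G_2\cup G_3$, except with probability $3\exp(-cn^{\eta^2})$. By \eqref{eq:split}, \eqref{eq:dev} and Proposition~\ref{prop:T},
\[
P_n(\eps)\leq3\exp(-cn^{\eta^2})+\PP(T\geq\exp e^{v-1})+2n\exp(-e^{v-1})\leq n^{-1+\eta+o(1)}.
\]
Since $\eta$ is arbitrary, the proof is complete. \qed

\begin{rem}
The last argument shows that $L(\gamma)/n\to-\infty$ in probability when $\gs>0$ and $\gamma\notin\{0,\gs\}$. The uniform law of large numbers in Proposition~3 of \cite{los} therefore cannot hold as stated, and we have not used it. Their Theorem~1 is nevertheless true: it follows from \eqref{eq:far}, because $T$ is almost surely finite.
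\end{rem}

\subsection{Proof of Theorem \ref{th:sel}}

Let $g=-\gs$, and take $A_n$, $r$ and $\eps_0\leq1/2$ from Proposition~\ref{prop:A}. We use that proposition within distance $\eps_0$ of $\bd^\star$, together with $\EE D_n^\star\leq2n$, and Proposition~\ref{prop:bulk} elsewhere. On $A_n$, outside an event of probability $e^{-cn}$, this gives
\begin{equation}\label{eq:null}
\inf_{\bd:\ \beta_1=\dots=\beta_p=0}D_n(\bd)\geq D_n^\star+c_0\eps_0^2n.
\end{equation}

On $A_n$ we have $Y_0=0$, so $W_1(\bd^\circ)=b+g=W_1^\star$. Moreover,
\[
W_{t+1}(\bd^\circ)=b+g+gx_{t+1,1}-gY_te^{-W_t(\bd^\circ)}.
\]
By induction, $W_t^\star\leq W_t(\bd^\circ)\leq b+2g$, and hence $d_t(\bd^\circ)-d_t^\star\leq e^{b+2g}$. This difference vanishes unless there is a time $u\in\{1,\dots,t\}$ with $x_{u,1}=1$ and no zero among $Y_u,\dots,Y_{t-1}$.

Each count after time $r$ is null with conditional probability at least $e^{-m}$. Given $A_n$, the expected number of such times $t\leq n$ is therefore at most $r+e^m(1+\nu n)$. By Markov's inequality, with conditional probability at least $1/2$,
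\[
D_n(\bd^\circ)\leq D_n^\star+2e^{b+2g}\big(r+e^m(1+\nu n)\big)\leq D_n^\star+c_0\eps_0^2n/2,
\]
provided that $\nu$ is small and $n$ is large. Together with \eqref{eq:null}, this shows that the event in the theorem has probability at least $\PP(A_n)/2-e^{-cn}$. \qed

\subsection{Proof of Theorem \ref{th:q}}

Fix $j$ with $g=-\gamma_j^\star>0$, and put $K=\|\bg^\star\|_1+1$ and $\Lambda=12K/g$. We shall choose $\eps\leq\min(1,g/2)$ small and $H\geq2$ large, both depending only on $\bg^\star$, and set $b_0=KH$. Let $\|\bd-\bd^\star\|_1\leq\eps$, and work on the event where the presample residuals equal $-1$.

Put $R_t=1+E_t^\star$, $\widetilde R_t=1+E_t(\bd)$ and $V_t=W_t^\star-W_t(\bd)$. For $1-q\leq t\leq0$ we have $R_t=0$ and $\widetilde R_t=1$. For $t\geq1$,
\begin{equation}\label{eq:V}
\widetilde R_t=R_te^{V_t},\qquad V_t=\sum_{i=1}^q\big(\gamma_i^\star R_{t-i}-\gamma_i\widetilde R_{t-i}\big)+e_t,\qquad|e_t|\leq\eps.
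\end{equation}
Each count prescribed below is $0$, $\lceil\mu_t^\star\rceil$ or $\lceil H\mu_t^\star\rceil$, and the prescription does not depend on $\bd$. By induction, $R_t\leq H+1$ and $1\leq\mu_t^\star\leq e^{b_0+b_1}$ along such a sequence. Each prescribed count thus has conditional probability at least $e^{-C}$.

We first create a positive gap $V_s$. Prescribe $Y_1=\dots=Y_{q-1}=0$, so that $V_q=-\gamma_q+e_q$. If $\gamma_q^\star<0$, put $s=q$. Otherwise put $s=2q$, and prescribe $Y_q=\lceil\mu_q^\star\rceil$ and $Y_{q+1}=\dots=Y_{2q-1}=0$. In this second case, $V_s=R_q(\gamma_q^\star-\gamma_qe^{V_q})+e_s$ with $R_q\in[1,2]$. In both cases the $q-1$ counts before $s$ are null. For small $\eps$, we also have $0<v_0\leq V_s\leq v_1$, with constants that depend only on $\bg^\star$.

We now amplify the gap. Let $k=\log^*n+2$ and $r=s+(2k+2)j$. Prescribe $Y_s=\lceil H\mu_s^\star\rceil$ and $Y_{s+lj}=\lceil\mu_{s+lj}^\star\rceil$ for $1\leq l\leq2k+2$, and let the other counts between $s$ and $r$ be null. Put $u_l=\widetilde R_{s+lj}$. Then $H\leq u_0\leq(H+1)e^{v_1}$ and, for small $\eps$,
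\[
\log u_1\geq V_{s+j}=R_s(|\gamma_j|e^{V_s}-g)+e_{s+j}\geq cH-1.
\]
Choose $H$ so large that $u_1\geq\Lambda u_0$ and that $e^{gz/4}\geq\Lambda z$ for all $z\geq H$.

Suppose that $l\geq1$ and $u_l\geq\Lambda\max_{i<l}u_i$. By \eqref{eq:V},
\[
\log u_{l+1}\geq V_{s+(l+1)j}\geq\frac g2u_l-K\max_{i<l}u_i-K(H+1)-1\geq\frac g2u_l-3K\max_{i<l}u_i\geq\frac g4u_l.
\]
Hence $u_{l+1}\geq\Lambda u_l$, and by induction these bounds hold for $1\leq l\leq2k+1$. They imply $u_{l+2}\geq\exp(g\Lambda u_l/4)\geq e^{u_l}$. Thus $u_{2k+1}\geq\tow(k)\geq\exp(e^n)$ and $V_r\geq\frac g4\exp(e^n)$. Since $Y_r\geq1$, the term of index $r$ in $L(\bd)$ is at most $C-\frac g4\exp(e^n)$ for large $n$.

Finally, $\EE[R_t\mid\F_r]=1$ for $t>r$. With conditional probability at least $1/2$, we therefore have $R_t\leq2n$ for all $r<t\leq n$, and hence $Y_t\leq e^{Cn}$ for all $t\leq n$. Each term of $L(\bd)$ is at most $Y_t\log Y_t-Y_t$. For large $n$, it follows that
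\[
L(\bd)\leq e^{Cn}-\frac g4\exp(e^n)<-n=L(\mathbf{0})
\]
simultaneously for all $\bd$ in the ball. This event has probability at least $\pi e^{-Cr}/2$, and $r=O(\log^*n)$. \qed

\end{document}
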